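# SuR-trees: The Cost of Copying in Compressed Purely-Functional Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Purely-functional collections provide snapshots and safe parallelism, but an update must copy whatever it changes. PaC-trees make such collections small by compressing keys in blocks of size $B$, and pay for this by rewriting a block on every update. We ask how much of this copying is needed by *any* equally compact purely-functional set, whatever its layout and encoding.

We answer the question for sets of at most $n$ keys from a universe of size $2n\le U\le n^{O(1)}$. The sets are stored in immutable objects with opaque pointers, within $O(n/B)$ words of the information-theoretic minimum. Let $w=\Theta(\log n)$ be the word size, let $v=\log(U/n)$, and let $w/v\le B\le\sqrt n$. Up to an additive $O(\log n)$ words for path copying, the optimal number of bits allocated per update is $\Theta(Bv)$ in the worst case, $\Theta(Bv^2/w)$ amortized, and $\Theta(Bv/w)$ amortized when there are only insertions.

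The lower bounds allow randomization and unlimited computation. The amortized upper bounds come from SuR-trees, whose leaves are stacks of covering codes, and whose encoder is not time-efficient. For $U=n^{1+\Theta(1)}$ and $B$ at most a small power of $n$, we also give an efficient structure. It takes $O(\log n+B)$ amortized work per deletion and $O(\log n+B\log B/\log n)$ per insertion.

## 1 Introduction

Libraries for sets and maps increasingly offer a functional interface, in which an update returns a new version and leaves the old one intact. The two versions share most of their memory. The part that they do not share determines both the space of a retained snapshot and the minimum work of the update.

Dhulipala, Blelloch, Gu and Sun [4] showed that this interface is compatible with compression. Their PaC-tree is a balanced binary tree whose leaves are encoded blocks of $B$ to $2B$ keys. It uses only $O(n/B)$ words beyond the encoded data, but an update takes $O(\log n+B)$ work, and a batch of $m$ updates incurs a term $\min(mB,n)$. Halving the space overhead therefore doubles the block copying. It is not clear whether this is a cost of their design or a cost of immutability. With in-place updates, the known tradeoffs for dictionaries are at most logarithmic in $B$ [3, 11].

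In this paper we determine the necessary amount of copying, up to constant factors and the cost of copying a search path. Table 1 gives the bounds. Here $v=\log(U/n)$ is, up to an additive constant, the number of bits in an optimally compressed key.

| Updates | Bits allocated | Words, if $U=n^{1+\Theta(1)}$ |
|---|---|---|
| Single update, worst case | $Bv$ | $B$ |
| Insertions and deletions, amortized | $Bv^2/w$ | $B$ |
| Insertions only, amortized | $Bv/w$ | $B/\log n$ |
| Batch of $m$ deletions, amortized | $\min(mBv^2/w,\ nv)$ | $\min(mB,\ n)$ |
| Batch of $m$ insertions, amortized | $\min(mBv/w,\ nv)$ | $\min(mB/\log n,\ n)$ |

**Table 1. Optimal allocation for sets stored within $O(n/B)$ words of the minimum.** Each entry is tight up to a constant factor and an additive $O(\log n)$ words per updated key. We assume $w/v\le B\le\sqrt n$, and that $m$ is at most a small constant fraction of $n$.

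For sparse sets ($U=n^{1+\Theta(1)}$), the block copying of a PaC-tree with an optimal block encoder is thus unavoidable for deletions, including the term $\min(mB,n)$. For insertions it can be reduced by a factor of $\Theta(\log n)$, and by no more. On denser sets amortization also helps deletions, by a factor of $\Theta(w/v)$.

The difference comes from what an old object reveals. After a deletion, the surviving objects still describe the deleted key, which wastes about $v$ bits. After an insertion, they reveal which keys are recent. We prove that, in any encoding, keeping most of the old information wastes $\Omega(v)$ bits per deletion and $\Omega(1)$ bits per insertion.

An ordinary insertion buffer does not match this bound, because it identifies the recent keys exactly. Our *successive-refinement trees* (SuR-trees) instead store a series of increasingly accurate lossy descriptions of each leaf. A recent key is then hidden among the keys that the old descriptions already got wrong.

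In summary, we contribute the following.

- Lower bounds for Table 1 that hold for arbitrary encodings and randomized algorithms (Theorem 6.2).
- Matching deterministic upper bounds on allocation (Theorems 4.2 and 6.1). The amortized ones use exhaustive search to encode a leaf, so they are not bounds on work.
- An efficient structure for sparse sets and $B$ at most a small power of $n$ (Theorem 7.1). Beyond the $O(\log n)$ search, its work is optimal for deletions and within a factor $O(\log B)$ of optimal for insertions.

## 2 Related Work

PaC-trees [4] build on the functional trees of PAM [14] and Aspen [5], and are related to the compressed ordered sets of Blandford and Blelloch [2]. The PaC-tree paper proves no lower bound on updates. It does remove the $O(B)$ update term in a variant whose leaves are modified in place.

Succinct dictionaries with mutation are well understood. For $U=n^{1+\Theta(1)}$ and redundancy $n/\mathrm{polylog}\,n\le R\le n$ bits, Li, Liang, Yu and Zhou show that the optimal time per operation is $\Theta(\log^*n+\log(n/R))$ [10, 11]. Blelloch et al. [3] store difference-encoded sets with relative overhead $\varepsilon$, plus a lower-order term, in $O(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ expected amortized time. Our bounds are linear in $n/R$, so immutability makes this dependence exponentially worse.

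The logarithmic method [1] builds dynamic structures from immutable components. Work on its optimality [12, 17] trades rewriting against query cost, while our lower bounds leave queries unrestricted. The cost of cleaning a log-structured file system grows as free space shrinks [13]. Our deletion bound proves a version of this phenomenon without assuming that records are stored individually.

The closest precursor of our lower bounds is the malleable coding problem of Varshney, Kusuma and Goyal [15]. They study two correlated memoryless sources whose codewords must share a fixed segment, and relate the reusable part to Gács–Körner common information [9]. We take the same view of shared memory. We need a quantitative inequality for two nearly equal sets, and we must allow the shared part to be chosen after the updates are seen.

SuR-trees use the idea of successive refinement [8] and a covering lemma of Vereshchagin and Vitányi [16]. What is new is that the refinements are built at different times, for different sets.

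## 3 Preliminaries

**Parameters.** We store sets $S\subseteq[U]=\{0,\dots,U-1\}$ with $|S|\le n$, where the capacity $n$ is fixed and sufficiently large, and $2n\le U\le n^{O(1)}$. Logarithms are binary. The word size is $w=\Theta(\log n)$ with $w\ge\log U+1$. Hence $v=\log(U/n)$ satisfies $1\le v\le w-1$. The integer $B\ge2$ satisfies $w/v\le B\le\sqrt n$. We write $\triangle$ for symmetric difference.

**Functional data structures.** An *object* consists of a bit string, a list of $w$-bit pointers to earlier objects, and a $w$-bit header giving the lengths of both. Its *size* is its total number of bits. Objects never change, so memoized lazy evaluation is excluded. Pointers are *opaque*: they can be followed, copied and tested for equality, but not used as numbers.

A *version* consists of a root and all objects reachable from it. We assume that it has fewer than $2^{w-1}$ objects. Its size is the sum of their sizes. Algorithms may use a read-only random string $\omega$ and tables that do not depend on the data. The set represented by a version is determined by $\omega$ and the isomorphism type of the version.

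**Costs.** An update takes a version and a key, or a sorted batch of keys, and returns a version. Each object of the output either belongs to the input or is new. The *allocation* of the update is the total size of the new objects in the output. Since temporary storage is not counted, allocation in words is a lower bound on work. Amortized bounds refer to sequences in which each update is applied to the result of the previous one. All older versions remain readable.

A structure has *redundancy* $R$ if every version representing a set $S$ has size at most $\log\binom U{|S|}+R$. For randomized structures we require this only in expectation, for each fixed update sequence.

**Encoding schemes.** Let $V_u(q)=\sum_{i\le q}\binom ui$. The *enumerative code* stores $k$ keys from an interval of length $u$ by their index among all such subsets, using at most $\log V_u(k)+O(w)$ bits. If disjoint intervals of lengths $u_i$ contain $k_i$ keys of $S$, then

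$$\sum_i\log V_{u_i}(k_i)\le\log V_U(|S|)\le\log\binom U{|S|}+\log(n+1).\tag{1}$$

A PaC-tree with this block encoder therefore has redundancy $O(nw/B)$. With a less efficient encoder, such as byte codes, the waste of the encoder also counts as redundancy.

**Covering codes.** We use the following known result.

**Lemma 3.1.** *Let $I$ be a set of size $u$, and let $0\le\rho<q\le u$ be integers. There is a family $\mathcal F(q,\rho)$ of at most $(u+1)^{O(1)}V_u(q)/V_u(\rho)$ subsets of $I$ such that every $Q\subseteq I$ with $|Q|\le q$ satisfies $|Q\triangle C|\le\rho$ for some $C\in\mathcal F(q,\rho)$.*

For $q\le u/2$ this is [16, Example 2 and Appendix E]. For $q>u/2$ we have $2^u\le2V_u(q)$, and $\lceil u2^u/V_u(\rho)\rceil$ random subsets suffice by a union bound. We fix the lexicographically first family of minimum size, which can be recomputed and need not be stored. For $q\le\rho$ we set $\mathcal F(q,\rho)=\{\emptyset\}$.

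## 4 SuR-Trees

Let $\tau$ be the least power of two that is at least $w\log w$, and put

$$J=\log\tau,\qquad L=\lceil B\tau/w\rceil,\qquad \tau_j=\tau/2^j,\qquad \rho_j=\lceil L/4^j\rceil\ \ (j<J),\qquad\rho_J=0 .$$

Note that $Jw=O(\tau)$ and $\tau_J=1$. An insertion has *weight* $1$, and a deletion has weight $\lceil v\rceil$.

**Definition 4.1 (SuR-tree).** A SuR-tree is a functional balanced binary search tree over a collection of *leaves*, with the following invariants.

- **(Partition)** There are $O(n/L)$ leaves, and their intervals partition $[U]$. Each interval has length at most $\lceil LU/n\rceil$ and contains at most $2L$ keys.
- **(Layers)** Each leaf points to $J$ objects called *layers*. Layer $j$ holds an integer $q_j$ and the index of a set $C_j\in\mathcal F(q_j,\rho_j)$ over the leaf's interval. If $S_j$ was the leaf's set of keys when layer $j$ was built, then
$$q_j=|S_j\triangle C_1\triangle\cdots\triangle C_{j-1}|\quad\text{and}\quad|S_j\triangle C_1\triangle\cdots\triangle C_j|\le\rho_j .$$
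- **(Freshness)** Layer $j+1$ was built no earlier than layer $j$. The leaf stores the total weight $c_j$ of its updates since layer $j$ was built, and $c_j<\tau_j$.

Since $\tau_J=1$ and $\rho_J=0$, the current keys of a leaf are exactly $C_1\triangle\cdots\triangle C_J$. The sets $S_j$ are used only in the analysis.

**Theorem 4.2.** *A SuR-tree has redundancy $O(nw/B)$.*

We first record some estimates. Fix a leaf whose interval has length $u$, and write

$$\ell(q)=\log V_u(q),\qquad\lambda(q)=\log(1+u/q),\qquad\Lambda=\lambda(2L)\le v+1 .$$

By Lemma 3.1, layer $j$ has size at most $\ell(q_j)-\ell(\min(q_j,\rho_j))+O(w)$.

**Lemma 4.3.** *For integers $0\le k<q$ and $1\le j<J$:*

1. $\lambda(q)-2\le\ell(q)-\ell(q-1)\le\lambda(q)$;
2. $\ell(q)-\ell(k)\le(q-k)(\lambda(q)+2)$;
3. $\lambda(\rho_j)\le\Lambda+2j+1$.

*Proof.* Let $x=u/q$. The identity $\binom u{i+1}=\binom ui\frac{u-i}{i+1}$ gives

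$$\max(1,x-1)\le V_u(q)/V_u(q-1)\le1+x.$$

Since $\max(1,x-1)\ge(1+x)/3$, part 1 follows.

Next, $\lambda(i)\le\lambda(q)+\log(q/i)$ for $1\le i\le q$. Taking $i=\rho_j$ and $q=2L$ gives part 3. The average of $\log(q/i)$ over $k<i\le q$ is at most its average over $1\le i\le q$, which is at most $\log e<2$. Summing the upper bound of part 1 now gives part 2. ∎

*Proof of Theorem 4.2.* We show that a leaf with $k$ keys takes at most $\ell(k)+O(\tau)$ bits. The theorem then follows from (1), because there are $O(n/L)$ leaves and tree nodes, and $n\tau/L\le nw/B$.

Let $f$ be the first index with $q_f>\rho_f$. If there is none, the leaf takes $O(Jw)$ bits. Otherwise $C_1,\dots,C_{f-1}$ are empty, so $q_f=|S_f|$.

Suppose that the leaf received $a_j$ insertions and $d_j$ deletions between the builds of layers $j$ and $j+1$. The invariants give

$$q_{j+1}\le\rho_j+a_j+d_j\qquad\text{and}\qquad a_j+vd_j<\tau_j .$$

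Thus layer $j+1$ takes at most $\ell(\rho_j+a_j+d_j)-\ell(\rho_{j+1})+O(w)$ bits. We sum over the layers, regroup, and use $\ell(\rho_J)=0$ and Lemma 4.3. Apart from $O(Jw)$ bits, the leaf takes at most

$$\ell(q_f)+\sum_{j=f}^{J-1}\big(\ell(\rho_j+a_j+d_j)-\ell(\rho_j)\big)\ \le\ \ell(q_f)+\sum_{j=f}^{J-1}(a_j+d_j)(\Lambda+2j+1).\tag{2}$$

Let $a$ and $d$ be the sums of $a_j$ and $d_j$ over $f\le j<J$, so that $k=q_f+a-d$. If $k\ge q_f$, then part 1 of Lemma 4.3 and $k\le2L$ give $\ell(k)-\ell(q_f)\ge(a-d)(\Lambda-2)$. If $k<q_f$, then $f<J$, and parts 2 and 3 with $q_f>\rho_f$ give $\ell(q_f)-\ell(k)\le(d-a)(\Lambda+2f+3)$. In both cases

$$\ell(q_f)\le\ell(k)-a(\Lambda-2)+d(\Lambda+2f+3).$$

When we substitute this into (2), the terms $a_j\Lambda$ cancel. What remains is at most

$$\ell(k)+\sum_{j=f}^{J-1}\big(a_j(2j+3)+d_j(2\Lambda+4j+4)\big)\le\ell(k)+\sum_j(4j+8)\tau_j=\ell(k)+O(\tau).\qquad∎$$

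## 5 Algorithms

**Find.** A query locates the leaf whose interval contains the key, and decodes its layers.

**Insert and delete.** An update that does not change the set returns its input. Any other update runs the code below on a fresh copy of the leaf's counters and pointers, and then copies the search path. Layers that are not rebuilt are shared with the old version.

```
build(X, j) {          // X is the current key set of the leaf
  for i = j to J {
    Q = X △ C_1 △ ... △ C_{i-1};   q_i = |Q|;   c_i = 0;
    C_i = first member of F(q_i, ρ_i) with |Q △ C_i| ≤ ρ_i; } }

update(x) {
  X = C_1 △ ... △ C_J △ {x};
  if (|X| > 2L)
    split the leaf at the median and call build(·, 1) on both parts;
  else {
    add the weight of the update to c_1, ..., c_J;
    build(X, least j with c_j ≥ τ_j); } }
```

**Rebuild.** At initialization, and after every $n$ updates, we build the whole tree again. We cut $[U]$ into at most $\lceil n/L\rceil$ intervals of length at most $\lceil LU/n\rceil$. At most $n/L$ further cuts leave at most $L$ keys in each interval.

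**Lemma 5.1.** *These algorithms maintain the invariants of Definition 4.1.*

*Proof.* The index $j$ in `update` exists because $\tau_J=1$. The counters before it are below their thresholds, and `build` resets the others. Lemma 3.1 supplies each $C_i$. Finally, a new leaf has at most $L+1$ keys, so it receives at least $L$ insertions before it splits. Hence there are at most $n/L$ splits between rebuilds. ∎

## 6 Theoretical Guarantees

### 6.1 Upper Bounds

**Theorem 6.1.** *After an initialization that allocates $O(nw/B)$ bits, a SuR-tree allocates, amortized,*

$$O(w\log n+Bv/w)\ \text{ bits per insertion}\qquad\text{and}\qquad O(w\log n+Bv^2/w)\ \text{ bits per deletion}.$$

*A batch of $m$ updates can be applied with amortized allocation at most the smaller of $m$ times the corresponding bound and $O(nv)$. There is also a deterministic structure with redundancy $O(nw/B)$ that allocates $O(w\log n+Bv)$ bits per update in the worst case.*

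*Proof.* The search path, the counters and the pointers cost $O(w\log n)$ bits per update. This also covers the $O(w)$ terms in the sizes of the new layers, which we ignore below.

Within one call to `build` we have $q_{i+1}\le\min(q_i,\rho_i)$. The sizes of the new layers therefore telescope, and a call that starts at layer $j$ allocates at most $\ell(q_j)$ bits. For $j=1$ this is at most $\ell(2L)=O(Lv)$. For $j>1$, let $h$ be the number of updates to the leaf since layer $j-1$ was built. By Lemma 4.3,

$$\ell(q_j)\le\ell(\rho_{j-1}+h)=O\big(L4^{-j}(v+j)\big)+O\big(h(v+j)\big).\tag{3}$$

We charge the second term of (3) to these $h$ updates. Between consecutive builds of layer $j-1$, at most one call starts at layer $j$, since a second one would require $c_{j-1}\ge2\tau_j=\tau_{j-1}$. Each update is thus charged once per layer, for a total of $O(J(v+J))=O(w\log n)$.

We charge the first term, or the cost $O(Lv)$ when $j=1$, to the at least $\tau_j$ units of weight counted in $c_j$. Each unit of weight is charged at most

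$$\sum_jO\big(L4^{-j}(v+j)/\tau_j\big)=O(Lv/\tau)=O(Bv/w).$$

An insertion carries one unit, and a deletion carries $\lceil v\rceil$ units.

A split costs $O(Lv)$ bits. By Theorem 4.2, a rebuild costs $O(nv+nw/B)=O(nv)$ bits. Both amortize to $O(v)$ per update. A batch is applied either key by key or by one rebuild, whichever has the smaller bound.

For the worst-case bound, cut $[U]$ into $O(n/B)$ fixed intervals of length at most $\lceil BU/n\rceil$. In each interval keep blocks of $B$ to $2B$ consecutive keys, or a single smaller block, and split and merge them as in a PaC-tree. With the enumerative code, a block takes $O(Bv+w)$ bits, and (1) bounds the redundancy. An update rewrites $O(1)$ blocks and $O(\log n)$ tree nodes. ∎

### 6.2 Lower Bounds

**Theorem 6.2.** *Consider any purely-functional set structure, possibly randomized, with redundancy $R\ge w$. Let $1\le m\le2^{-19}n$.*

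1. *Suppose $R\le2^{-23}n$. Starting from the empty set, insert $\lfloor n/m\rfloor$ batches of $m$ uniformly random new keys. The expected average allocation per batch is $\Omega(nv\cdot\min(1,m/R))$.*
2. *Suppose $R\le2^{-23}nv$. After building a uniformly random set of $n$ keys, delete $\lfloor n/(2m)\rfloor$ batches of $m$ uniformly random present keys. The expected average allocation per deletion batch is $\Omega(nv\cdot\min(1,mv/R))$.*
3. *If every single insertion allocates at most $A$ bits, then $A=\Omega(nvw/R)$.*

Taking $R=\Theta(nw/B)$ gives the lower bounds of Table 1. When the condition on $R$ in part 1 or 2 fails, the corresponding entry is $O(v)$ per key, and is absorbed by the additive term.

The proof has two steps. We first show that the objects shared by two compact versions say little about the keys on which the versions differ. We then show that anything that says so little must leave a constant fraction of the set's entropy undescribed.

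**Lemma 6.3.** *Let a version $D$ with $N$ objects represent a uniformly random $k$-set $X$ that is independent of $\omega$. Suppose that the expected size of $D$ is at most $\log\binom Uk+R$.*

1. *$\mathbb E N\le1+R/(w-1)$.*
2. *If $G$ is the isomorphism type of a pointer-closed set of objects of $D$, chosen in any way, then $H(G\mid X,\omega)\le R+1$.*
3. *Let $G$ be the isomorphism type of a pointer-closed set of objects of any version. If the objects of $D$ outside this set have total size $a$, then $H(X\mid G,\omega)\le\mathbb Ea+2w$.*

*Proof.* Let $s$ be the size of $D$. Traverse $D$ depth first, and write the header and bit string of each object at its first visit. For each pointer, write one bit saying whether its target has been visited. If it has, also write the target's number in $w-1$ bits. Exactly $N-1$ pointers lead to unvisited objects, so this prefix-free code has length $s-(w-1)(N-1)$. Together with $\omega$ it determines $X$, so its expected length is at least $\log\binom Uk$. This proves part 1.

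Appending $N$ bits that mark the chosen objects gives a prefix-free code of length at most $s+1$. Hence $H(G,X\mid\omega)\le\log\binom Uk+R+1$, which proves part 2.

For part 3, fix a numbering of the objects of $G$ that depends only on its isomorphism type, and number the other objects of $D$ after them. Write how many of these there are, the number of the root, and then these objects with numbers in place of pointers. This takes $a+2w$ bits. ∎

The next lemma is the main step. It does not refer to data structures.

**Lemma 6.4.** *Let $k\le U/2$, $\nu=\log(U/k)$, and $1\le t\le k/512$. Let $Z$ be a uniform $k$-subset of $[U]$, let $T$ be a uniform $t$-subset of $Z$, and let $Y=Z\setminus T$. If a jointly distributed random variable $M$ satisfies $H(Z\mid M)\le2^{-11}k\nu$, then*

$$I(M;T\mid Z)\ge t\qquad\text{or}\qquad I(M;T\mid Y)\ge t\nu/8 .$$

*Proof.* For $x\in[U]$ let $p_x=\Pr[x\in Z\mid M,\ Z\cap[x]]$, taken to be $0$ if the condition has probability zero. Call $x$ *predicted* if $p_x\ge2^{-\nu/2}$. Let $W$ be the set of unpredicted members of $Z$, and let $F$ be the set of predicted non-members. By the chain rule,

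$$H(Z\mid M)=\mathbb E\Big[\sum_{x\in Z}\log\frac1{p_x}+\sum_{x\notin Z}\log\frac1{1-p_x}\Big].$$

Each element of $W$ contributes at least $\nu/2$, and each element of $F$ contributes at least $2^{-\nu/2}$. Therefore

$$\mathbb E|W|\le2^{-10}k\qquad\text{and}\qquad\mathbb E|F|\le2^{-11}k\nu2^{\nu/2}.$$

We bound conditional entropies of $T$ as follows. Scan a known superset of $T$ in increasing order, and select each candidate $x$ with a probability $\pi_x\le1/2$. This probability may depend on the conditioning variables and on the earlier selections. Entropy is at most cross-entropy with the resulting distribution, and $\log\frac1{1-z}\le2z$ for $0\le z\le1/2$. Hence

$$H(T\mid\cdot)\le\mathbb E\Big[\sum_{x\in T}\log\frac1{\pi_x}+2\sum_{\text{candidates }x\notin T}\pi_x\Big].\tag{4}$$

*Case 1: $\mathbb E|T\cap W|\ge t/2$.* Condition on $(Z,M)$, which determines $W$, and take $Z$ as the candidates. Set $\pi_x=2^8t/k$ on $W$, and $\pi_x=t/k$ elsewhere. By (4),

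$$H(T\mid Z,M)\le t\log\frac kt-8\,\mathbb E|T\cap W|+\frac{2^9t}{k}\,\mathbb E|W|+2t\le t\log\frac kt-t .$$

Since $H(T\mid Z)=\log\binom kt\ge t\log(k/t)$, the first alternative holds.

*Case 2: $\mathbb E|T\setminus W|\ge t/2$.* Condition on $(Y,M)$, and take $[U]\setminus Y$ as the candidates. When the scan reaches $x$, it knows $Z\cap[x]=(Y\cup T)\cap[x]$, so it knows whether $x$ is predicted. Set $\pi_x=2^{8+\nu/4}t/U$ if it is, and $\pi_x=t/U$ otherwise. Both values are at most $2^8t/k\le1/2$. The predicted candidates outside $T$ form the set $F$. Their contribution to (4) is

$$2^{9+\nu/4}\,\frac tU\,\mathbb E|F|\le\frac t4\,\nu2^{-\nu/4}\le t .$$

The other candidates outside $T$ contribute at most $2t$. Thus

$$H(T\mid Y,M)\le t\log\frac Ut-\Big(8+\frac\nu4\Big)\frac t2+3t=t\log\frac Ut-t-\frac{t\nu}8 .$$

Since $H(T\mid Y)=\log\binom{U-k+t}t\ge t\log(U/t)-t$, the second alternative holds. ∎

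The theorem follows by combining the two lemmas.

*Proof of Theorem 6.2.* Let $t_0=16R$ in part 1, and $t_0=16R/v$ in part 2. Let $t$ be the least multiple of $m$ that is at least $t_0$. Then $t\le t_0+m\le2^{-18}n$. An *epoch* is a run of $t/m$ consecutive batches. Each of the two update sequences contains at least $n/(4t)$ disjoint epochs during which the set has between $n/2$ and $n$ keys.

Fix one of these epochs, and let $D$ and $D'$ be the versions before and after it. Let $Z$ be the larger of their two sets and $Y$ the smaller, and let $T=Z\setminus Y$. These sets are independent of $\omega$, and are distributed as in Lemma 6.4 with $k\ge n/2$ and $\nu\ge v$.

The objects common to $D$ and $D'$ form a pointer-closed set. Let $G$ be its isomorphism type, and let $M=(G,\omega)$. Applying part 2 of Lemma 6.3 to each version gives

$$I(M;T\mid Y)\le H(G\mid Y,\omega)\le R+1,\qquad I(M;T\mid Z)\le H(G\mid Z,\omega)\le R+1.$$

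In both parts $R+1<t\nu/8$, so the second alternative of Lemma 6.4 fails. In part 1 we also have $R+1<t$, so the first alternative fails.

In part 2 we need a better bound on $I(M;T\mid Z)$. Here $D$ represents $Z$, and $T$ is independent of $(D,\omega)$ given $Z$. The type $G$ is determined by $D$ and a string $\sigma$ that has one bit for each of the $N$ objects of $D$, saying whether that object survives. By part 1 of Lemma 6.3,

$$I(M;T\mid Z)\le I(D,\sigma;T\mid Z,\omega)\le H(\sigma\mid D)\le\mathbb EN\le2R/v<t .$$

So the first alternative fails here too.

In both parts we conclude that $H(Z\mid M)>2^{-11}k\nu\ge2^{-12}nv$. Let $a$ be the total size of the objects of $D'$ that are not in $D$. All of them were allocated during the epoch. The set $Z$ is determined by $T$ and the set of $D'$, so part 3 of Lemma 6.3 gives

$$H(Z\mid M)\le\mathbb Ea+2w+\log\binom Ut .$$

Since $t\le2^{-18}n$, the last term is at most $2^{-18}n(v+20)\le2^{-13}nv$. Therefore $\mathbb Ea\ge2^{-13}nv-2w=\Omega(nv)$.

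Summing over the epochs and dividing by the at most $n/m$ batches gives an average of $\Omega(nvm/t)=\Omega(nv\cdot\min(1,m/t_0))$. This proves parts 1 and 2.

For part 3, insert $n$ random keys one at a time, and let the final version have $N$ objects. The initial version is determined by $\omega$, and every object created later has size at most $A$. Parts 3 and 1 of Lemma 6.3 give

$$nv\le\log\binom Un\le A\,\mathbb EN+2w\le\frac{2AR}{w-1}+2w.\qquad∎$$

If updates may be applied to old versions, an adversary can repeat the most expensive one. For deterministic structures, the worst-case bound of part 3 then holds on average as well.

## 7 Trading Allocation for Work

For sparse sets, replacing the layers by one block and a small buffer gives efficient algorithms. This loses a factor $O(\log B)$ on insertions. We measure work on a word RAM.

**Theorem 7.1.** *For every constant $\gamma>0$ there is a constant $\delta>0$ such that the following holds whenever $U\ge n^{1+\gamma}$ and $B\le n^\delta$. There is a deterministic purely-functional set with redundancy $O(nw/B)$ that, after initialization, supports*

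- *find in $O(\log n+B\log B/\log n)$ work,*
- *insert in $O(\log n+B\log B/\log n)$ amortized work, and*
- *delete in $O(\log n+B)$ amortized work.*

For example, take $B=\Theta(\log^2n/\log\log n)$. Insertions then take $O(\log n)$ amortized work, as in an uncompressed tree. By Theorem 6.2, deletions need $\Omega(B)$ work on average in every structure of this size.

Let $b=\min(B,\lceil w/\log B\rceil)$, so that $b\log B=O(w)$. For an interval of length $u$, put

$$s=\max\big(0,\lfloor\log(u/B^2)\rfloor\big),\qquad K=\lceil u/2^s\rceil,\qquad\hat u=(K+2B)2^s,\qquad\varphi(k)=k\log(e\hat u/k),$$

with $\varphi(0)=0$. Then $\min(u,2B)\le K\le2B^2$ and $u\le\hat u\le u(1+3/B)+3B$.

The block encoder combines two standard tools: splitting keys into high and low bits [7], and asymmetric numeral systems [6].

**Lemma 7.2.** *With shared tables of $B^{O(1)}$ words, any $k\le2B$ keys of the interval can be stored in $\varphi(k)+O(w)$ bits. Encoding and decoding take $O(B)$ work, and a membership query takes $O(\log n+B/b)$ work.*

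*Proof.* Assume $k\ge1$, and view the keys as sorted offsets within the interval. Store their low $s$ bits in an array. Difference-encode the high parts, which gives $k$ nonnegative gaps with sum less than $K$.

Let $\theta=k/(K+k)\le1/2$ and $\Gamma=\lceil1/\theta\rceil$. Write a gap $g$ as $\lfloor g/\Gamma\rfloor$ copies of a skip symbol, followed by the symbol $r=g\bmod\Gamma$. Give the skip symbol probability $(1-\theta)^\Gamma$, and the symbol $r$ probability $\theta(1-\theta)^r$. The resulting string has at most $2k$ symbols, each of probability at least $\theta/8\ge1/(32B^2)$. Its information content is at most

$$k\log\frac1\theta+K\log\frac1{1-\theta}\le k\log\frac{e(K+k)}k\le\varphi(k)-ks .$$

Cut the string into at most $b$ pieces of $O(B/b)$ symbols, and encode each piece as follows. Fix a power of two $P\in[64B^4,128B^4)$. A symbol of probability $p$ receives its own range of $f=\lfloor pP\rfloor$ consecutive values in $[P]$, starting at some value $y$. Keep a state $x\in[P^2,2P^2)$. To encode the symbol, shift low bits out of $x$ until $x<2Pf$, and then set

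$$x\leftarrow P\lfloor x/f\rfloor+y+(x\bmod f).$$

This step is reversible, since $x\bmod P$ identifies the symbol. It increases the number of bits written plus $\log x$ by at most $\log(P/f)+\log(1+1/P)=\log(1/p)+O(1/B^2)$. Including the final state, a piece therefore takes $O(\log B)$ bits more than its information content. With tables for each pair $(k,K)$, a step takes $O(1)$ work in either direction.

For each piece we also store its bit position, the number of keys before it, and the sum of the increments before it. The total overhead is $O(b\log B)=O(w)$ bits. A query scans this directory and decodes at most two pieces to find the range of keys with the required high part. It then performs a binary search on their low parts. ∎

*Proof of Theorem 7.1.* Choose $\delta\le\gamma$ small enough that the tables fit in $O(n/B)$ words. Maintain the partition into leaves as in Section 5, with $B$ in place of $L$. A leaf holds a block encoded by Lemma 7.2, and a sorted buffer of fewer than $b$ further keys, stored as $\lceil\log\hat u\rceil$-bit offsets.

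A query searches the tree, the block and the buffer in $O(\log n+B/b)$ work. An insertion first runs a query. If the key is new, it is added to a copy of the buffer. When the buffer reaches $b$ keys, it is merged into the block in $O(B)$ work. A deletion re-encodes the leaf in $O(B)$ work. Splits and rebuilds add $O(1)$ amortized work beyond path copying. Since $B/b=O(1+B\log B/\log n)$, the work bounds follow.

For the space, note that $\varphi'(k)=\log(\hat u/k)\ge\log\hat u-\log(2B)$ for $0<k\le2B$. A leaf with $k$ keys, of which $h<b$ are buffered, therefore takes at most

$$\varphi(k-h)+h(\log\hat u+1)+O(w)\le\varphi(k)+h\log(4B)+O(w)=\varphi(k)+O(w)$$

bits. Over all $O(n/B)$ leaves, the values $\hat u$ sum to $U(1+O(1/B))$, because $B\le U/n$. By the log-sum inequality, the total size is at most $|S|\log(eU/|S|)+O(nw/B)$. By Stirling's formula, the first term exceeds $\log\binom U{|S|}$ by $O(n^2/U+\log n)=O(nw/B)$. ∎

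## 8 Conclusion

We have determined how much memory a nearly optimally compressed purely-functional set must allocate, up to constant factors and the cost of path copying. At a space overhead of $O(n/B)$ words:

- Rewriting a whole block, as PaC-trees do, is necessary in the worst case.
- With deletions, amortization saves a factor $\Theta(w/v)$, which is only a constant for sparse sets.
- Without deletions, amortization saves a factor $\Theta(w)$.

We have not determined the optimal *work* of an insertion, where a factor $O(\log B)$ remains for sparse sets. One way to approach this gap is to find covering codes that have nearly the size given by Lemma 3.1 and support linear-time encoding and fast membership queries. It would also be useful to measure the buffered leaves of Section 7 in an implementation.
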